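# A short proof of the minimum-cut theorem for multi-product, multi-machine capacity expansion

Claude

*Autonomous unpublished manuscript*

Zhang, Roundy, Çakanyıldırım and Huh modeled tool purchases under ray-based stochastic demand as an integer program, and showed that it is a minimum-cut problem. We give a shorter, self-contained proof for the same program and the same network. As in their model, cost coefficients are non-negative, lead times are arbitrary, and tools may already be on order. The original proof handles lead times through a second integer program and a case analysis. We replace both with one observation: once the variables that are constant on the feasible set are given their values, no constraint containing one of them can be violated. The theorem then follows from the classical count of the arcs in a cut.

## 1. Introduction

Semiconductor manufacturers must order expensive tools long before they know the demand those tools will serve. Early purchases tie up capital, and late ones lose sales. Zhang *et al.* (2004) formulate this trade-off as an integer program, (ILP1), for demand supported on finitely many rays and production rationed along those rays. Their Theorem 1 says that (ILP1) is equivalent to a minimum-cut problem in what they call the Capacity Expansion Network.

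A proof has to deal with two features of the model.

- Precedence: Serving demand requires tools, and an installed tool stays installed. These requirements are inequalities between pairs of binary variables, and it is well known how to represent them by arcs.
- Lead times: Past decisions determine which tools are available in the first periods. This forces the values of further variables, and the corresponding nodes and arcs are absent from the network. One must show that their absence neither creates nor destroys solutions.

The second feature takes up most of the original proof. That proof sets up a second program, (ILP2), sorts the eliminated variables into three classes, and checks each family of constraints against those classes. It then examines each family again to compare (ILP2) with the network.

In this paper we go directly from (ILP1) to the network. A single argument covers all eliminated variables and all constraints, without reference to tools, rays or periods. The hypotheses are those of the original model: the cost coefficients are non-negative, and the availability prescribed during a lead time does not decrease over time. No earlier result is used.

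The simplification lies in the treatment of lead times. When every lead time is zero, our proof becomes the textbook argument for the closure problem, and we claim no improvement on that argument.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 contains the program, the network and the entire proof. An example follows in Section 5 and conclusions in Section 6. The Appendix, which the proof does not need, derives the objective function from the stochastic model.

## 2. Literature review

Rhys (1970) and Balinski (1970) use network flows to select activities that share fixed costs. Picard (1976) extends their work to the closure problem, in which a linear function of binary variables is optimized subject to inequalities $y\le y'$. See also Picard and Queyranne (1975) and the survey of Hochbaum (2004). The simplest proof of this reduction known to us is the direct count in Kleinberg and Tardos (2006, Section 7.11). Writing cut capacity as a function of binary node labels goes back to Ivănescu (1965) and Picard and Ratliff (1975). Our infinite-capacity arcs and Equation (7) come from this line of work.

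Closure problems with time-indexed variables are also familiar in project scheduling, where Möhring *et al.* (2001) trace their repeated rediscovery. Hochbaum (2002) gives minimum-cut formulations for a much wider class of monotone integer programs with bounded variables.

In capacity planning, Huh and Roundy (2005) study a continuous-time model, and Truong and Roundy (2011) give approximation algorithms for expansion policies. The only proof we know of the present theorem, with its lead times and its reduced network, is Appendix C of Zhang *et al.* (2004).

The general reductions above readily give *some* minimum-cut formulation of (ILP1). To reach the Capacity Expansion Network from them, one must also justify the deletion of nodes and arcs. Propagating fixed values is a standard preprocessing device, and we do not claim it as new. Our contribution is to define the deleted variables by their constancy on the feasible set. Their deletion can then be justified in one sentence inside the cut count.

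## 3. Notation and demand model

The model is that of Zhang *et al.* (2004), and we keep most of their symbols.

- $t\in\{1,\dots,T\}$ indexes periods.
- $j\in\{1,\dots,J\}$ indexes candidate tool purchases.
- $i$ indexes the finitely many demand rays of a period.
- $p_i(t)$ is the probability that demand in period $t$ lies on ray $i$.
- $\lambda_j\in\{0,\dots,T\}$ is the lead time of tool $j$, truncated at the horizon.
- $x^0(j,t)\in\{0,1\}$, for $t\le\lambda_j$, is the availability of tool $j$ determined by past decisions. It is non-decreasing in $t$, and $x^0(j,0)=0$.

On ray $i$, demand in period $t$ equals $\mathbf b(t)+\Delta_i(t)\boldsymbol\phi_i(t)$. Here $\mathbf b(t)$ and $\boldsymbol\phi_i(t)$ are given non-negative vectors, and $\Delta_i(t)$ is a non-negative random scalar with finite mean.

As production moves outward along a ray, the tools are needed one after another. Each pair $(i,t)$ thus orders the tools, with ties broken arbitrarily. Let $\gamma_t^i(j)$ be the tool that directly follows $j$, if there is one. Let $\pi_t^i(j)$ consist of $j$ and all tools before it. In Section 4 these orders may be arbitrary.

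## 4. Optimization model

### 4.1. *Variables and constraints*

The binary variable $x(j,t)$ indicates that tool $j$ is available in period $t$. The binary variable $z(i,j,t)$ indicates that the plan serves the segment of ray $i$ that begins where tool $j$ becomes necessary. The constraints are

$$x(j,t)\le x(j,t+1)\qquad\text{for } t<T, \tag{1}$$

$$z(i,j,t)\le x(j,t), \tag{2}$$

$$z(i,\gamma_t^i(j),t)\le z(i,j,t)\qquad\text{whenever }\gamma_t^i(j)\text{ exists}, \tag{3}$$

$$x(j,t)=x^0(j,t)\qquad\text{for } t\le\lambda_j. \tag{4}$$

### 4.2. *The objective function*

Let $\mu(j,t)\ge0$ be the part of the purchase cost of tool $j$ charged for its availability in period $t$. Let $\nu(i,j,t)\ge0$ be the expected lost sales cost avoided by serving the segment of $z(i,j,t)$, given that demand lies on ray $i$. Problem (ILP1) is to minimize

$$f(\mathbf x,\mathbf z)=\sum_{j,t}\mu(j,t)x(j,t)-\sum_{i,j,t}p_i(t)\nu(i,j,t)z(i,j,t)$$

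over binary vectors satisfying (1)–(4).

### 4.3. *Formulation as a minimum cut*

Call a variable *fixed* if it has the same value in every feasible solution, and *free* otherwise.

The free variables are easy to list. There is a smallest feasible solution, given by $x(j,t)=x^0(j,\min(t,\lambda_j))$ and $\mathbf z=\mathbf 0$. There is also a largest one. It has $x(j,t)=1$ for all $t>\lambda_j$, and gives $\mathbf z$ the greatest value that (2) and (3) permit:

$$z(i,j,t)=\min\{x(j',t):j'\in\pi_t^i(j)\}. \tag{5}$$

The free variables are those on which these two solutions differ, namely

$$\begin{aligned}
&x(j,t)&&\text{with } t>\lambda_j\text{ and }x^0(j,\lambda_j)=0,\\
&z(i,j,t)&&\text{with } t>\lambda_{j'}\text{ or }x^0(j',t)=1,\text{ for each }j'\in\pi_t^i(j).
\end{aligned} \tag{6}$$

These are exactly the variables retained by Zhang *et al.* (2004), who denote their index sets by $\mathcal J$ and $\mathcal I$.

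The nodes of the *Capacity Expansion Network* are SOURCE, SINK and the free variables. Its arcs are as follows.

| For each | Arc | Capacity |
|---|---|---|
| free $z(i,j,t)$ | SOURCE $\to z(i,j,t)$ | $p_i(t)\nu(i,j,t)$ |
| free $x(j,t)$ | $x(j,t)\to$ SINK | $\mu(j,t)$ |
| inequality $y\le y'$ in (1)–(3) with $y,y'$ free | $y\to y'$ | $\infty$ |

A *cut* divides the nodes into a SOURCE side and a SINK side. An arc *crosses* the cut if it leads from the first side to the second. The capacity of the cut is the total capacity of the crossing arcs.

**Theorem 1** (Zhang *et al.*, 2004). *Let $\mu,\nu\ge0$, and let $x^0(j,t)$ be non-decreasing in $t$. Then* (ILP1) *is equivalent to the minimum-cut problem in the Capacity Expansion Network. Specifically, placing the free variables of value one on the SOURCE side, and the others on the SINK side, is a bijection from feasible solutions to cuts of finite capacity. Under this bijection, capacity and objective value differ by a constant.*

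**Proof.** Give each fixed variable its value. A cut then specifies a binary vector $(\mathbf x,\mathbf z)$, in which free variables equal one on the SOURCE side and zero on the SINK side. Each feasible solution arises from exactly one cut. Every cut satisfies (4), because the variables in (4) are fixed.

Both variables of a violated inequality $y\le y'$ are free. Indeed, $y=1$ and $y'=0$, whereas $y$ fixed at one would fix $y'$ at one, and $y'$ fixed at zero would fix $y$ at zero. Hence the violated inequalities are exactly the infinite arcs that cross the cut. Adding the other crossing arcs, we find that the capacity is

$$\sum_{x\text{ free}}\mu(j,t)x(j,t)+\sum_{z\text{ free}}p_i(t)\nu(i,j,t)\,[1-z(i,j,t)]+
\begin{cases}0&\text{if }(\mathbf x,\mathbf z)\text{ is feasible},\\ \infty&\text{otherwise.}\end{cases} \tag{7}$$

Each free variable has the same coefficient in these two sums as in $f$, so their total differs from $f(\mathbf x,\mathbf z)$ by a constant. ■

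The signs of $\mu$ and $\nu$ serve only to make the capacities non-negative. If a free $x(j,t)$ has $\mu(j,t)<0$, replace its arc to SINK with an arc from SOURCE of capacity $-\mu(j,t)$. The coefficient of $x(j,t)$ in (7) is unchanged, so the same proof applies.

## 5. Numerical illustration

Take two tools, two periods and one ray, whose index we omit. Tool 1 precedes tool 2 in both periods. Both lead times equal one, with $x^0(1,1)=1$ and $x^0(2,1)=0$. Let every $\mu$ equal 2 and every $\nu$ equal 3.

The fixed variables are $x(1,1)=x(1,2)=1$ and $x(2,1)=z(2,1)=0$. The network has arcs of capacity 3 from SOURCE to $z(1,1)$, $z(1,2)$ and $z(2,2)$, and an arc of capacity 2 from $x(2,2)$ to SINK. Infinite arcs lead from $z(2,2)$ to $z(1,2)$ and to $x(2,2)$. The other six inequalities each contain a fixed variable and hold automatically.

By (7), a finite cut has capacity $f+5$. The minimum cut has all four free variables on the SOURCE side and has capacity 2. Thus it is optimal to obtain tool 2 for period 2, and the optimal value is $f=-3$.

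## 6. Conclusions

The equivalence of (ILP1) with a minimum cut, including lead times and outstanding orders, follows from one evaluation of a cut. The proof of Theorem 1 uses only that the program is feasible and that each constraint either prescribes a binary variable or compares two of them. Further constraints of these kinds, such as installation deadlines or a required order of purchases, can therefore be added whenever they preserve feasibility. The list (6) may change, but the proof does not.

## References

Balinski, M.L. (1970) On a selection problem. *Management Science*, **17**, 230–231.

Hochbaum, D.S. (2002) Solving integer programs over monotone inequalities in three variables: a framework for half integrality and good approximations. *European Journal of Operational Research*, **140**, 291–321.

Hochbaum, D.S. (2004) Selection, provisioning, shared fixed costs, maximum closure, and implications on algorithmic methods today. *Management Science*, **50**, 709–723.

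Huh, W.T. and Roundy, R.O. (2005) A continuous-time strategic capacity planning model. *Naval Research Logistics*, **52**, 329–343.

Ivănescu (Hammer), P.L. (1965) Some network flow problems solved with pseudo-Boolean programming. *Operations Research*, **13**, 388–399.

Kleinberg, J. and Tardos, É. (2006) *Algorithm Design*, Addison-Wesley, Boston, MA.

Möhring, R.H., Schulz, A.S., Stork, F. and Uetz, M. (2001) On project scheduling with irregular starting time costs. *Operations Research Letters*, **28**, 149–154.

Picard, J.-C. (1976) Maximal closure of a graph and applications to combinatorial problems. *Management Science*, **22**, 1268–1272.

Picard, J.-C. and Queyranne, M. (1975) Simple validation of maximum closure of a graph. Technical report EP-R-75-60, École Polytechnique de Montréal, Montréal, Canada.

Picard, J.-C. and Ratliff, H.D. (1975) Minimum cuts and related problems. *Networks*, **5**, 357–370.

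Rhys, J.M.W. (1970) A selection problem of shared fixed costs and network flows. *Management Science*, **17**, 200–207.

Truong, V.-A. and Roundy, R.O. (2011) Multidimensional approximation algorithms for capacity-expansion problems. *Operations Research*, **59**, 313–327.

Zhang, F., Roundy, R., Çakanyıldırım, M. and Huh, W.T. (2004) Optimal capacity expansion for multi-product, multi-machine manufacturing systems with stochastic demand. *IIE Transactions*, **36**, 23–36.

## Appendix: Derivation of the objective function

For completeness we show why $f$ measures expected cost. The telescoping argument is that of Zhang *et al.* (2004, Section 4.4). We add a convention for the end of each ray, on which Theorem 1 does not depend.

Let $\mathbf u\ge\mathbf 0$ be the utilization matrix, with row $\mathbf u_m$ for tool type $m$, and let $\mathbf c\ge\mathbf 0$ be the vector of unit lost sales costs. There are no inventories or backorders, and the initial capacity suffices to produce $\mathbf b(t)$. If $j$ is the $n$th candidate of type $m$, let $\kappa(j)$ be the capacity of that type with its first $n-1$ candidates installed. Call a plan $\mathbf x$ *ordered* if the candidates of each type become available in their numbered order.

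Fix $i$ and $t$, and suppress them. Let $\bar\sigma\in[0,\infty]$ be the supremum of the $\sigma\ge0$ for which $\mathbf b+\sigma\boldsymbol\phi$ can be produced with every candidate installed. For $j$ of type $m$, put

$$\sigma(j)=\min\bigl(\bar\sigma,\ \sup\{\sigma\ge0:\mathbf u_m(\mathbf b+\sigma\boldsymbol\phi)\le\kappa(j)\}\bigr).$$

List the tools as $j_1,\dots,j_J$ in non-decreasing order of $\sigma(j)$. Write $s_r=\sigma(j_r)$ and $s_{J+1}=\bar\sigma$, and define

$$L(s)=(\mathbf c\cdot\boldsymbol\phi)\,E(\Delta-s)^+,\qquad L(\infty)=0,\qquad \nu(j_r)=L(s_r)-L(s_{r+1}).$$

Since $L$ is non-increasing, $\nu\ge0$. For any given $\mathbf x$, the choice (5) of $\mathbf z$ therefore minimizes $f$. Let $j_q$ be the first unavailable tool in the list, with $q=J+1$ if there is none. Then (5) gives $z(j_r)=1$ exactly when $r<q$, so

$$L(s_q)=L(s_1)-\sum_j\nu(j)z(j). \tag{A1}$$

Under an ordered plan, each type is limited by its first unavailable candidate, or by its full capacity if all its candidates are available. Production along the ray is thus $\mathbf b+\min(\Delta,s_q)\boldsymbol\phi$, and the conditional expected lost sales cost is $L(s_q)$. Multiply (A1) by $p_i(t)$, sum over $i$ and $t$, and add the purchase costs. The expected total cost of an ordered plan is then $\min_{\mathbf z}f(\mathbf x,\mathbf z)$ plus a constant.

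Problem (ILP1) does not require plans to be ordered. Nothing is lost if the past decisions are ordered and tools of one type share their costs and lead time. In that case, renumbering each type by arrival time preserves (1), (4) and the purchase cost. It cannot lower the number of the first unavailable candidate of any type, so it cannot lower any $s_q$. By (A1), it turns an optimal plan into an ordered optimal plan. If costs or lead times differ within a type, the order can instead be imposed by further inequalities $y\le y'$, as described in Section 6.
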